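\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\op}{op}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}

\title{The Price of Smoothness in\\ Routing-Stateless Vector Assembly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion lets agents replicate one another's decisions without routing tables, timestamps, or message logs. We determine how much speed this costs. Consider networks with $N$ agents, degree at most $\Delta$, and diameter at most $D$, where $D$ is at least a constant multiple of $\log_\Delta N$. Among routing-stateless protocols that are linear, or merely differentiable at rest, the optimal worst-case tracking lag is $\Theta(\min\{N,\sqrt{N\Delta D}\})$. The lower bound permits unlimited memory and message size, signed and time-varying weights, and agent identities. The same expression is the optimal time for average consensus in this class. Thus order $N$ rounds can be necessary at constant diameter, and the lag on bounded-degree networks can be exponential in the diameter. The cause is smoothness. A piecewise-linear max--min iteration with two registers per coordinate has lag $O(D)$, independently of $N$. With logarithmically many registers, every agent of every network has lag within a constant factor of its distance from the owner. Coupled to projected gradient, the two-register iteration gives finite-length convergence at the centralized stepsize with $O(D\log N)$ inner rounds.
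\end{abstract}

\section{Introduction}
In distributed vector assembly, each agent owns one block of a decision vector and needs a current replica of all the others. Fernandes and Silva~\cite{fs} solve this task by Selector-Anchored Diffusion with Local Innovation (D+LI), a Laplacian iteration grounded at the owner of each block. They bound its error under a moving target and couple it to an outer optimization loop. They also note that flooding finishes in diameter time, and that D+LI gives up this speed to obtain a linear iteration with no routing state.

This paper asks whether the loss is necessary. A linear protocol could use momentum, long filters, link-specific messages, or a schedule built from agent identities. We find the best worst-case performance of all such designs, up to absolute constants. It is governed by
\begin{equation}\label{eq:Phi}
\Phi:=\min\bigl\{N,\sqrt{N\Delta D}\bigr\}.
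\end{equation}
We then show that a nonsmooth iteration, still with no routing state, runs at flooding speed.

\subsection{Related Work and Positioning}
Olshevsky and Tsitsiklis~\cite{ot} prove an $\Omega(N^2)$ bound for differentiable averaging rules that store one number per agent. They ask how much additional memory can help. Olshevsky~\cite{ol} obtains a time constant $O(N)$ for averaging and leader-following by combining Metropolis weights with momentum. He observes that this is near-optimal because the diameter may be $N-1$. The usual spectral-gap lower bound~\cite{scaman} also comes from graph distance. Conductance bounds~\cite{clp,ast} can exceed the diameter, but they require nonnegative dynamics. If the weights are designed for a known graph, $O(D)$ rounds suffice~\cite{hjov}. We are not aware of an earlier bound that exceeds the diameter by more than a constant factor for arbitrary signed protocols with unrestricted memory and identities. Ours answers the memory question for fixed networks whose wiring is unknown.

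The lower bound uses the polynomial method~\cite{ns,bbcmw}, applied to the dependence of the output on the wiring. Its sparse instances resemble the starfish graphs of quantum spatial search~\cite{aa}. For general degree we combine a growth estimate for polynomials with many zeros, in the spirit of~\cite{lorentz,ksw}, with a composition lemma. Composition theorems for ordinary approximate degree appear in~\cite{bbgk,pp}. We need a version for the restricted polynomials generated by walks, and prove it by adapting the banded-operator viewpoint of~\cite{abkrt}. The matching linear protocol refines the design of~\cite{ol}, using the path estimate behind~\cite{nosy}.

Max and min operations have been used for consensus with age counters~\cite{cbm} and for tracking with a fixed decrement~\cite{dfg}. Our nonsmooth protocol uses neither device. Its analysis borrows the game interpretation of tug-of-war~\cite{pssw}, and its multiscale form borrows the geometric schedule of linear search~\cite{bcr}. Appendix~\ref{app:comp} compares the architectures.

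The paper makes four contributions.
\begin{itemize}
\item Every smooth routing-stateless protocol has lag, settling time, and averaging time $\Omega(\Phi)$. A bound $\Omega(\sqrt{ND})$ survives full knowledge of the network within a radius proportional to $D$ (Theorem~\ref{thm:lower}).
\item Linear protocols attain $O(\Phi)$ for all three criteria, with no logarithmic loss (Theorem~\ref{thm:linear}).
\item Max--min assembly attains the flooding lag up to a constant, at every agent (Theorem~\ref{thm:maxmin}).
\item This estimator yields finite-length convergence for semi-algebraic potential problems with a communication budget set by the diameter (Theorem~\ref{thm:kl}).
\end{itemize}

\section{Problem Formulation}
A \emph{network} is a fixed, connected, simple, undirected graph on agents $1,\dots,N$, in which each agent numbers its incident links by \emph{ports}. The neighbor set of $i$ is $\mathcal N_i$. Let $\mathfrak G(N,\Delta,D)$ be the class of networks with maximum degree at most $\Delta$ and diameter at most $D$.

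\begin{assumption}[Parameter range]\label{ass:range}
The integers $N,\Delta,D$ satisfy $3\le\Delta\le N$ and $42\log_\Delta N\le D\le N$.
\end{assumption}
Every network of degree at most $\Delta$ has diameter at least $\frac12\log_\Delta N$, so the lower restriction on $D$ costs only a constant factor. Only the lower bounds use this assumption.

The \emph{local data} of agent $i$ are $(N,\Delta,D)$, its identity, its degree, and the degree of the neighbor behind each port. The agent has an input $u_i^t$ and a state $\xi_i^t$, with $\xi_i^0=0$ unless stated otherwise. In round $t=0,1,\dots$ it computes from $(\xi_i^t,u_i^t)$ an output $s_i^t$ and one message per port. It then computes $\xi_i^{t+1}$ from $(\xi_i^t,u_i^t)$ and the messages received. States and messages are real vectors of any finite dimension, which may grow with $t$.

\begin{definition}[Protocol classes]\label{def:class}
A protocol is \emph{routing-stateless} if all these maps are determined by $t$ and the local data, and send zero to zero. It is \emph{smooth} if the maps are differentiable at zero, and \emph{linear} if they are linear.
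\end{definition}

The zero condition says that a network with nothing to report accumulates no information about its wiring. It excludes hop counters, spanning trees, and learned weights. D+LI is linear and routing-stateless when its gain is chosen from $(N,\Delta,D)$. So are consensus+innovations estimators~\cite{kmr} with local weights, and their polynomial and momentum accelerations with coefficients chosen for the class.

\paragraph*{Performance criteria}
For assembly we follow one scalar coordinate $u^t$, owned by agent $o$, and write $\dot u^t:=u^{t+1}-u^t$. The lower bound sets all other coordinates to zero. The upper bounds run one copy of the protocol per coordinate. Each of the following inequalities must hold on every network in $\mathfrak G(N,\Delta,D)$.
\begin{itemize}
\item The \emph{lag} is the least $\Lambda$ such that
\[
|s_i^t-u^t|\le\Lambda\sup\nolimits_\tau|\dot u^\tau|
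\]
for all $i,t$ and all targets with $u^0=0$. This is the per-agent counterpart of the input-to-state stability (ISS) gain in~\cite{fs}. Fixing the network and $i$ defines the lag \emph{at} $i$.
\item The \emph{settling time} is the least $T$ such that $|s_i^T-u|\le|u|/3$ for all $i$ and all constant targets $u$.
\item For average consensus, each agent has a constant scalar input $u_i$, with mean $\bar u$. The \emph{averaging time} is the least $T$ such that $N^{-1/2}\|s^T-\bar u\one\|_2\le\|u\|_\infty/40$ for all inputs.
\end{itemize}

\begin{remark}[Flooding benchmark]\label{rem:flood}
An agent at distance $d\ge1$ from $o$ cannot distinguish $u^t=t$ from $u^t=0$ by time $d$. Its lag is therefore at least $d$ under any protocol. Flooding attains this value.
\end{remark}

\section{Two Routing-Stateless Dynamics}
\subsection{Second-Order Anchored Diffusion}
Let $L_w$ be the Laplacian with link weights $w_{ij}:=1/(4\max\{\deg i,\deg j\})$, and let $\chi_o$ be the owner's standard basis vector. Put
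\begin{align*}
R&:=2+4\min\{\Delta D,6N\},& \omega&:=(NR)^{-1/2},\\
\rho&:=1-\omega/2,& \beta&:=\rho^2 .
\end{align*}
The owner filters its target, and the network tracks the filtered value with momentum:
\begin{equation}\label{eq:lin}
\begin{aligned}
v^{t+1}&=\beta v^t+(1-\beta)u^t,\\
s^{t+1}&=s^t+\beta(s^t-s^{t-1})-\rho L_ws^t\\
&\qquad+\tfrac\rho2\chi_o(v^t-s_o^t).
\end{aligned}
\end{equation}
Initially $v^0=0$ and $s^0=s^{-1}=0$. The filter pole equals the momentum coefficient. This choice keeps the transient at each agent bounded independently of the network.

\subsection{Max--Min Assembly}
Each agent holds registers $y_{i,1},\dots,y_{i,K}$, all of which estimate the target. Register $n$ has an operation $\op_n\in\{\max,\min\}$, a rate $\varepsilon_n\in(0,1)$, and a successor $n^+$. The owner sets $y_{o,n}^t=u^t$. Every other agent applies
\begin{equation}\label{eq:mm}
y_{i,n}^{t+1}=(1-\varepsilon_n)\op_n\{y_{j,n}^t:j\in\mathcal N_i\}
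+\varepsilon_n\,y_{i,n^+}^t .
\end{equation}
The output is $s_i^t:=y_{i,1}^t$. We use two instances.

\paragraph{Two registers}
There is one max register and one min register. Each is the successor of the other, and both have rate $1/(D+1)$.

\paragraph{Multiscale}
Let $b:=500$ and $\ell_j:=b^{j+1}$. Let $J\ge1$ be least with $\ell_{J-1}\ge D$. The registers form consecutive \emph{phases} $j=0,\dots,J$ of three registers each. Phase $j$ has rate $1/\ell_j$, and uses max for even $j$ and min for odd $j$. We set $n^+=n+1$, except that the last register is succeeded by the first register of phase $J-1$. Thus $K=O(1+\log D)$.

Both instances are time-invariant and ignore ports and relay identities. Each update is a convex combination of existing estimates. At equilibrium every register equals the target, so the state contains no information about the network.

\section{Optimal Lag and ISS Analysis}
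\subsection{The Limit of Smooth Protocols}
\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold under Assumption~\ref{ass:range}.
\begin{enumerate}
\item[(a)] The lag, settling time, and averaging time of every smooth routing-stateless protocol are at least $c\,\Phi$.
\item[(b)] Suppose the local data also include the subgraph induced by the agents within distance $D/128$, with its identities and ports. Then all three quantities are at least $c\sqrt{ND}$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:lower} contains the proof. It uses link swaps that change no agent's local data. The output of the linearized protocol is a polynomial in the swap variables, and it vanishes whenever the swaps separate the receiver from the source. Passing a signal with known gain through $q$ successive stages of $m^2$ swaps requires degree $\Omega(qm)$. Placing $P$ such routes in parallel, with an unknown nonempty subset open, multiplies this cost by $\sqrt P$. The choices $m\asymp\Delta$, $q\asymp\min\{D,N/\Delta\}$, and $P\asymp N/(qm)$ give $\Phi$.

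\begin{theorem}[Matching linear protocols]\label{thm:linear}
On $\mathfrak G(N,\Delta,D)$, iteration~\eqref{eq:lin} has lag at most $31\Phi$. For a constant target and $t\ge1$,
\[
|s_i^t-u|\le3e^{-(t-1)/(11\Phi)}|u| .
\]
For every $T$ there is also a linear routing-stateless averaging protocol with
$\|s^T-\bar u\one\|_\infty\le6\Phi\|u\|_\infty/(2T+1)$.
\end{theorem}
See Appendix~\ref{app:linear} for the proof.

\subsection{Flooding Speed Without Smoothness}
\begin{theorem}[Max--min ISS]\label{thm:maxmin}
Run~\eqref{eq:mm} from arbitrary registers on a network of diameter at most $D$. Put $E_0:=\max_{i,n}|y_{i,n}^0-u^0|$.
\begin{enumerate}
\item[(a)] The two-register protocol has lag at most $6(D+1)$. With $\sigma:=2^{-1/(11(D+1))}$,
\begin{equation}\label{eq:iss}
|y_{i,n}^t-u^t|\le2\sigma^tE_0+2\sum_{\tau=0}^{t-1}\sigma^\tau|\dot u^{t-1-\tau}| .
\end{equation}
\item[(b)] For an absolute constant $C$, the multiscale protocol satisfies
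\[
|s_i^t-u^t|\le C\dist(i,o)\Bigl(\frac{E_0}{t+1}+\sup_\tau|\dot u^\tau|\Bigr).
\]
\end{enumerate}
\end{theorem}
This is proved in Appendix~\ref{app:mm}. The bound in (b) does not involve $D$. One may therefore take $D=N$ and match Remark~\ref{rem:flood} up to a constant, at every agent of every network, with $O(\log N)$ registers.

\begin{corollary}[Price of smoothness]\label{cor:price}
Under Assumption~\ref{ass:range}, the optimal lag of a routing-stateless protocol is $\Theta(D)$. The optimal lag of a smooth one is $\Theta(\Phi)$, as are its optimal settling and averaging times.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower}--\ref{thm:maxmin} and Remark~\ref{rem:flood}. The networks used for Theorem~\ref{thm:lower}(b) have agents at distance at least $D/64$ from the owner.
\end{proof}
For $\Delta=N$ and $D=42$, the two lags are $\Theta(1)$ and $\Theta(N)$. For $\Delta=3$ and $D\asymp\log N$, they are $\Theta(\log N)$ and $\Theta(\sqrt{N\log N})$.

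\begin{remark}[Scope]\label{rem:scope}
Theorem~\ref{thm:lower} concerns the worst network in the class and errors proportional to the signal. It also holds for linear protocols with random coefficients independent of the wiring, if errors are measured in expectation. It does not address guarantees that hold only with high probability. If agents know their neighbors' identities, (a) does not apply. Part (b) then applies for $D\ge128$, and we show it to be tight only for bounded degree. No constants have been optimized.
\end{remark}

\section{KL-Based Convergence}
We return to the vector $u=(u_1,\dots,u_N)$ and the outer loop of~\cite{fs}. At outer step $k$, the target $u^k$ is held for $T$ rounds of the two-register protocol, and registers are carried over between steps. With $s_i^{k,T}$ the resulting replica,
\begin{equation}\label{eq:outer}
u_i^{k+1}=\proj_{\mathcal U_i}\bigl(u_i^k-\eta\,g_i(\proj_{\mathcal U}s_i^{k,T})\bigr).
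\end{equation}

\begin{assumption}[Outer problem]\label{ass:outer}
The set $\mathcal U=\prod_i\mathcal U_i$ is nonempty, compact, convex, and semi-algebraic. On $\mathcal U$, the map $g=(g_1,\dots,g_N)$ is the gradient of a $C^1$ semi-algebraic function $F$. It is $L_g$-Lipschitz there, and $g_i$ is $L_i$-Lipschitz with $0<L_i\le L_g$.
\end{assumption}

\begin{theorem}[Finite length]\label{thm:kl}
Under Assumption~\ref{ass:outer}, let $u^0\in\mathcal U$, $T\ge1$, $a:=\sigma^T$, and $\bar L:=(\sum_iL_i^2)^{1/2}$. If
\begin{equation}\label{eq:step}
\frac1\eta>\frac{L_g}2+\frac{3a\bar L}{1-a},
\end{equation}
then $\sum_k\|u^{k+1}-u^k\|_2<\infty$. The limit $u^\star$ satisfies $0\in g(u^\star)+N_{\mathcal U}(u^\star)$, where $N_{\mathcal U}$ is the normal cone, and every replica converges to $u^\star$.
\end{theorem}
Appendix~\ref{app:kl} proves this by the Kurdyka--\L{}ojasiewicz (KL) scheme used in~\cite{fs}. Since $\bar L\le\sqrt N L_g$, the stepsize $\eta=1/L_g$ is admissible with $T=O(D\log N)$.

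\section{Conclusion}
Smooth routing-stateless assembly and averaging have worst-case time scale $\min\{N,\sqrt{N\Delta D}\}$. For assembly, a second-order iteration reaches it, so more memory, longer messages, and time-varying weights can improve only the constant. Comparing estimates through max and min removes the dependence on network size and recovers the flooding lag without stored routes.

\appendices

\section{Comparison of Architectures}\label{app:comp}
For one coordinate, D+LI reads $s^{t+1}=s^t-\alpha Ls^t+\chi_o(u^t-s_o^t)$, where $L$ is the unweighted Laplacian. Under a unit ramp, $u^t\one-s^t$ converges to the solution of $(\alpha L+\chi_o\chi_o^\top)y=\one$. Summing the entries gives $y_o=N$, and the minimum principle gives $y_i\ge N$ for all $i$. This is the first row of Table~\ref{tab:comp}.

\begin{table}[h]
\centering
\caption{Tracking lag for one coordinate}\label{tab:comp}
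\begin{tabular}{@{}lll@{}}
\toprule
Protocol & Relay memory & Lag\\
\midrule
D+LI~\cite{fs} & $1$ & $\ge N$ on every network\\
Any smooth stateless & unlimited & $\Omega(\Phi)$, worst case\\
Iteration~\eqref{eq:lin} & $2$ & $O(\Phi)$\\
Two-register max--min & $2$ & $O(D)$\\
Multiscale max--min & $O(1+\log D)$ & $O(\dist(i,o))$\\
Flooding & value, timestamp & $\dist(i,o)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of the Lower Bound}\label{app:lower}
We use two classical facts about a complex trigonometric polynomial $h$ of degree at most $n$ with $|h|\le B$ on $\mathbb R$. Bernstein's inequality gives $|h'|\le nB$ on $\mathbb R$. The maximum principle gives $|h(\theta)|\le Be^{n|\operatorname{Im}\theta|}$ on $\mathbb C$.

\subsection{Stages in series}
Call an array $x\in\{0,1\}^{q\times m^2}$ \emph{live} if each of its $q$ rows is nonzero. Let $X$ be the set of live arrays. Let $\mathcal J_t$ be the space of real polynomials of degree at most $t$ that vanish on every Boolean array that is not live.

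\begin{lemma}\label{lem:series}
Let $\gamma:=\lceil qm/13\rceil$. There is a probability measure $\mu$ on $X$ such that $\|1-f\|_{L^2(\mu)}\ge\frac12$ for all $f\in\mathcal J_{\gamma-1}$.
\end{lemma}
\begin{proof}
Suppose $f\in\mathcal J_t$ and $|f-1|\le\frac12$ on $X$. Let $\bar f(\zeta):=\E f(x)$, where the entries of $x$ are independent Bernoulli$(\zeta)$ variables. This is a polynomial of degree at most $t$. For $\zeta\in[0,1]$,
\[
\tfrac12\Prb(x\in X)\le\bar f(\zeta)\le\tfrac32\Prb(x\in X),
\]
and $\Prb(x\in X)=(1-(1-\zeta)^{m^2})^q$. Hence $\bar f$ has a zero of order at least $q$ at $0$, and $\bar f(m^{-2})\ge2^{-q-1}$.

The function $h(\theta):=\bar f(\sin^2\theta)$ is a trigonometric polynomial of degree at most $2t$. It is bounded by $\frac32$ on $\mathbb R$ and has a zero of order at least $2q$ at $0$. Put $\theta_0:=\arcsin(1/m)\le\pi/(2m)$. The maximum principle for $h(\theta)/\theta^{2q}$ on $|\theta|\le4\theta_0$ gives
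\[
2^{-q-1}\le h(\theta_0)\le\tfrac32\,16^{-q}e^{8t\theta_0}.
\]
Thus $e^{4\pi t/m}\ge8^q/3\ge(8/3)^q$, and $t>qm/13>\gamma-1$.

It follows that the constant $1$ has distance at least $\frac12$ from $\mathcal J_{\gamma-1}$ in the maximum norm on $X$. By finite-dimensional duality, there is $\psi:X\to\mathbb R$ with $\sum|\psi|=1$, $\sum\psi\ge\frac12$, and $\sum\psi f=0$ for all $f\in\mathcal J_{\gamma-1}$. Take $\mu:=|\psi|$. For each such $f$,
\[
\tfrac12\le\textstyle\sum\psi\,(1-f)\le\|1-f\|_{L^2(\mu)}.\qedhere
\]
\end{proof}

\subsection{Routes in parallel}
Now let $(X,\mu)$ be any finite probability space. Give $Y:=X\times\{-1,1\}$ the product of $\mu$ and the uniform measure, and write its points as $(x,z)$. A \emph{filtration} is a sequence $V_0\subset V_1\subset\cdots$ of linear spaces of real functions on $Y$ that contain the constants, are invariant under $z\mapsto-z$, and satisfy $V_sV_t\subset V_{s+t}$. A function on $Y^P$ has \emph{cost at most $T$} if it is a linear combination of products $\prod_{\ell=1}^Pv_\ell(x_\ell,z_\ell)$ with $v_\ell\in V_{t_\ell}$ and $\sum_\ell t_\ell\le T$.

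\begin{lemma}\label{lem:parallel}
Suppose the function $z$ has $L^2$ distance at least $\delta$ from $V_{\gamma-1}$, where $\gamma\ge1$. Let $p$ have cost at most $T$. If $p=0$ when all $z_\ell=-1$, and $|p-1|\le\frac13$ otherwise, then
\[
T\ge\delta\gamma\sqrt P/4 .
\]
\end{lemma}
\begin{proof}
Restrict all functions to the support of the measure. Let $\Pi_t$ be the orthogonal projection onto $V_t$, and set
\[
\Gamma_0:=\sum_{t=0}^{\gamma-1}(I-\Pi_t).
\]
With $V_{-1}:=\{0\}$, this operator has eigenvalue $t$ on $V_t\ominus V_{t-1}$ for $0\le t<\gamma$, and eigenvalue $\gamma$ on $V_{\gamma-1}^\perp$. Multiplication by $v\in V_s$ maps the $t$-eigenspace into the sum of eigenspaces with eigenvalue at most $t+s$. This follows from $V_sV_t\subset V_{s+t}$ if $t+s<\gamma$, and is trivial otherwise. Multiplication is self-adjoint, so it connects only eigenvalues that differ by at most $s$.

On $L^2(Y^P)$, let $\Gamma$ be the sum of $P$ copies of $\Gamma_0$, one acting on each factor. Let $M_p$ be multiplication by $p$. Then $M_p$ connects only eigenvalues of $\Gamma$ that differ by at most $T$. Consequently $e^{\mathrm i\theta\Gamma}M_pe^{-\mathrm i\theta\Gamma}$ is an operator-valued trigonometric polynomial of degree at most $T$, with norm at most $\frac43$. Pair it with arbitrary unit vectors and apply Bernstein's inequality at $\theta=0$ to obtain
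\begin{equation}\label{eq:comm}
\|\Gamma M_p-M_p\Gamma\|\le4T/3 .
\end{equation}

Let $\varphi:=(1-z)/\sqrt2$ and $\varphi_P:=\varphi^{\otimes P}$. The unit vector $\varphi_P$ is supported where all $z_\ell=-1$. Hence $M_p\varphi_P=0$, and~\eqref{eq:comm} gives $\|M_p\Gamma\varphi_P\|\le4T/3$.

On the other hand, $\Gamma_0\varphi=-\Gamma_0z/\sqrt2$ has norm at least $\delta\gamma/\sqrt2$. It is odd in $z$, because $\Gamma_0$ commutes with the sign change. Its restriction to $\{z=1\}$ therefore has norm at least $\delta\gamma/2$. On the event that $z_\ell$ is the only positive sign, only the $\ell$-th summand of $\Gamma\varphi_P$ can be nonzero. The restriction of $\Gamma\varphi_P$ to this event thus has norm at least $\delta\gamma/2$. These $P$ events are disjoint, and $p\ge\frac23$ on each. So $\|M_p\Gamma\varphi_P\|\ge\delta\gamma\sqrt P/3$, which proves the claim.
\end{proof}

\subsection{The hard networks}
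Assume first that $\Delta\ge4$. Assumption~\ref{ass:range} implies $N\ge D\ge42$, so the following integers are positive:
\begin{equation}\label{eq:par}
\begin{aligned}
m&:=\min\{\lfloor\Delta/4\rfloor,\lfloor N/32\rfloor\},\\
q&:=\min\{\lfloor D/24\rfloor,\lfloor N/(32m)\rfloor\},\\
P&:=\lfloor N/(32qm)\rfloor .
\end{aligned}
\end{equation}

A \emph{stage of width $m$} lies between two agents called hubs. It has $4m$ further agents $a_i,b_i,a_i',b_i'$, $1\le i\le m$. The unprimed agents are linked to the first hub, and the primed agents to the second. For each pair $(i,j)$, a \emph{switch} selects two more links:
\[
\text{off: } a_ib_j,\ a_i'b_j';\qquad
\text{on: } a_ib_j',\ a_i'b_j .
\]
Each of the four endpoints uses the same port in both positions. All four have degree $m+1$. Hence no switch changes any agent's local data. If some switch is on, the two hubs are at distance $3$.

A \emph{half-route} is a chain of $q$ stages of width $m$ through $q+1$ hubs. Its switches are described by an array $x\in\{0,1\}^{q\times m^2}$, with $1$ meaning on. A \emph{route} consists of two half-routes with the same array $x$, whose last hubs are joined by a stage of width $1$. We call this stage the \emph{gate}, and write $z=1$ if its switch is on and $z=-1$ otherwise.

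A route has $8qm+2q+6\le16qm$ agents, so $P$ routes use at most $N/2$. Split the other agents as evenly as possible into sets $S$ and $S'$. Each has size at least $N/5$. Arrange each as a $(\Delta-1)$-ary tree filled level by level, and label the agents so that the root of $S$ is $o$. Each tree has at least $N/10\ge P$ leaves and height at most
\[
H:=3\log_\Delta N\ge1+\log_{\Delta-1}N .
\]
Link one end hub of each route to its own leaf of $S$, and the other to its own leaf of $S'$. All degrees are at most $\Delta$.

Route $\ell$ has its own setting $(x_\ell,z_\ell)$. Suppose every $x_\ell$ is live and some gate is on. Then every agent is within distance $H+3q+2$ of a root, and the roots are within distance $2H+6q+5$ of each other. The diameter is at most
\[
4H+9+12q\le21\log_\Delta N+D/2\le D .
\]
Every such setting therefore gives a member of $\mathfrak G(N,\Delta,D)$. Call these settings \emph{admissible}.

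\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Linearization.}
As in~\cite{ot}, replace each map by its derivative at zero. By the chain rule, the resulting linear protocol computes the derivative at zero of every finite-time input--output map. Each performance inequality is positively homogeneous in the input. Scaling the input to zero shows that the linear protocol also satisfies it. We may thus assume linearity.

\emph{A common reduction.}
For each criterion we choose a time $T$, an input supported on $S$, and a fixed linear combination $p$ of the time-$T$ outputs in $S'$, such that $|p-1|\le\frac13$ for all admissible settings.
\begin{itemize}
\item For settling time $T$, use the target $1$ and the output at the root of $S'$.
\item For lag $\Lambda$, use the same output, $T:=\lceil3\Lambda\rceil$, and $u^t=t/T$. Here $T\le4\Lambda$, because $\Lambda\ge1$.
\item For averaging time $T$, use the indicator of $S$ as input, so that $\bar u\ge\frac15$. The mean output over $S'$ is within $\sqrt5/40$ of $\bar u$. Let $p$ be this mean divided by $\bar u$.
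\end{itemize}

\emph{Expansion into walks.}
A \emph{potential link} is a link, with its two ports, that is present in some setting. One round acts on the stacked states and inputs by a matrix
\[
A_t+\sum_e\one\{e\text{ is present}\}\,A_{t,e}.
\]
Here $A_t$ acts within agents, and $A_{t,e}$ transfers information only across the potential link $e$. These matrices do not depend on the setting, since the local data do not. Multiplying out $T$ rounds expresses $p$ as a linear combination, with fixed coefficients, of terms
\begin{equation}\label{eq:walk}
\prod_{e\in W}\one\{e\text{ is present}\}.
\end{equation}
Each $W$ is a walk of at most $T$ potential links from $S$ to $S'$. This formula defines $p$ on all of $Y^P$, where $Y=X\times\{-1,1\}$ and $X$ is the set of live arrays. Every such walk uses an on-link of some gate. Hence $p=0$ when all $z_\ell=-1$.

Define, as functions on $Y$,
\[
V_t:=\{f_0(x)+zf_1(x):\deg f_0\le t,\ f_1\in\mathcal J_t\}.
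\]
This is a filtration, because $z^2=1$ and a product vanishes wherever one factor does.

Suppose $W$ makes $t_\ell$ steps in route $\ell$. The factor of~\eqref{eq:walk} belonging to that route is $f(x_\ell)\kappa(z_\ell)$. Here $f$ is a product of at most $t_\ell$ entries of $x_\ell$ or their complements, and $\kappa$ is affine. If $W$ uses no switched link of the gate, then $\kappa=1$ and the factor is in $V_{t_\ell}$.

Otherwise, fix $j\le q$. Deleting the on-links of stage $j$ in both half-routes separates the gate from $S\cup S'$ in the graph of potential links. So $W$ uses one of these links, and $f$ has an entry of row $j$ as a factor. This holds for every $j$. Hence $f\in\mathcal J_{t_\ell}$, and again $f\kappa\in V_{t_\ell}$. Since $\sum_\ell t_\ell\le T$, the function $p$ has cost at most $T$.

\emph{Part (a) for $\Delta\ge4$.}
Take $\gamma$ and $\mu$ from Lemma~\ref{lem:series}. For $f_0+zf_1\in V_{\gamma-1}$,
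\[
\|z-f_0-zf_1\|^2=\|f_0\|^2+\|1-f_1\|^2\ge\tfrac14 .
\]
Lemma~\ref{lem:parallel} with $\delta=\frac12$, together with $P\ge N/(64qm)$, gives
\[
T\ge\frac{qm\sqrt P}{104}\ge\frac{\sqrt{qmN}}{832}.
\]
By~\eqref{eq:par}, $m\ge\Delta/64$ and $qm\ge\min\{\Delta D/3072,N/64\}$. Thus $T\ge c\,\Phi$.

\emph{Part (b), and part (a) for $\Delta=3$.}
Set $m=1$, and define $q$ and $P$ by~\eqref{eq:par}. Then $q\ge D/64$. Replace every stage other than the gates by a single permanent link between its hubs, and put all remaining agents in the two trees. Route agents now have degree at most $3$, and the size and diameter estimates still hold. Only the signs $z_1,\dots,z_P$ vary.

Let $r:=D/128\le q/2$. The four non-hub agents of each gate are at distance $q+2$ from $S\cup S'$. An agent's enlarged local data can depend on $z_\ell$ only if it is within distance $r$ of these four agents in route $\ell$. In that case they depend on no other sign. Pad states and messages with zeros so that their dimensions do not depend on the signs.

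Expand into walks as before, and also expand the matrix products into scalar entries. Each term is a product $\prod_\ell\kappa_\ell(z_\ell)$. The factor $\kappa_\ell$ is constant unless the walk comes within distance $r$ of those four agents. This takes at least $q+2-r\ge\gamma:=\lceil q/2\rceil$ steps in route $\ell$, counting its links to the trees. As before, $p=0$ when all gates are off.

Apply Lemma~\ref{lem:parallel} with $X$ a single point. Let $V_t$ be the constants for $t<\gamma$, and all functions of $z$ for $t\ge\gamma$. Then $\delta=1$, and
\[
T\ge q\sqrt P/8\ge\sqrt{qN}/64\ge\sqrt{ND}/512 .
\]
This proves (b). It also proves (a) for $\Delta=3$, where $\Phi\le\sqrt{3ND}$.
\end{proof}

For the randomized statement in Remark~\ref{rem:scope}, replace $p$ by its expectation. Functions of cost at most $T$ that vanish when all gates are off form a finite-dimensional linear space, so Lemma~\ref{lem:parallel} still applies.

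\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
\begin{proof}
\emph{A resistance estimate.}
An agent is adjacent to at most three vertices of a shortest path. The degrees along such a path therefore sum to at most $3N$, and
\[
\sum_{e\in\text{path}}w_e^{-1}\le4\min\{\Delta D,6N\}=R-2 .
\]
Let $M:=L_w+\frac12\chi_o\chi_o^\top$. Cauchy--Schwarz along shortest paths gives, for all $y\in\mathbb R^N$,
\begin{equation}\label{eq:res}
y_i^2\le R\,y^\top My,\qquad (y_i-y_j)^2\le R\,y^\top L_wy .
\end{equation}
Summing the first inequality over $i$ yields $M\succeq\omega^2I$. The diagonal of $L_w$ is at most $\frac14$, so $L_w\preceq\frac12I$ and $M\preceq I$. Also $\omega^{-1}\le\sqrt{26}\,\Phi$.

\emph{Assembly.}
Set $u^{-1}=v^{-1}=0$ and $e^t:=s^t-v^t\one$. From~\eqref{eq:lin},
\begin{align*}
e^{t+1}={}&\bigl((1+\beta)I-\rho M\bigr)e^t-\beta e^{t-1}\\
&-(1-\beta)(u^t-u^{t-1})\one .
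\end{align*}
For an eigenvalue $\lambda$ of $M$, the impulse response of this recursion is
\[
h_t(\lambda)=\rho^t\frac{\sin((t+1)\theta)}{\sin\theta},\quad
1-\cos\theta=\frac\lambda2-\frac{\omega^2}{8\rho}.
\]
Since $\rho\ge\frac12$ and $\omega^2\le\lambda\le1$, we have $1-\cos\theta\in[\lambda/4,1/2]$. Thus $\theta$ is real, $\sin^2\theta\ge\lambda/4$, and $\sqrt\lambda\,|h_t(\lambda)|\le2\rho^t$. By~\eqref{eq:res},
\[
\|h_t(M)\one\|_\infty\le2\rho^t\sqrt{RN}=2\rho^t/\omega .
\]
Using $1-\beta\le\omega$, we obtain
\[
\|e^t\|_\infty\le2\sum_{\tau=0}^{t-1}\rho^{t-1-\tau}|u^\tau-u^{\tau-1}| .
\]
In addition, $v^{t+1}-u^{t+1}=\beta(v^t-u^t)-\dot u^t$. The lag is therefore at most
\[
\frac2{1-\rho}+\frac1{1-\beta}\le\frac6\omega\le31\Phi .
\]
For a constant target, the error is at most $(2\rho^{t-1}+\beta^t)|u|\le3\rho^{t-1}|u|$, and $\rho\le e^{-1/(11\Phi)}$.

\emph{Averaging.}
The identity
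\[
\pi_T(\sin^2\theta)=\frac{\sin((2T+1)\theta)}{(2T+1)\sin\theta}
\]
defines a polynomial of degree $T$. It satisfies $\pi_T(0)=1$ and $\lambda\pi_T(\lambda)^2\le(2T+1)^{-2}$ on $[0,1]$. Horner's rule computes $s^T=\pi_T(L_w)u$ in $T$ rounds from local data. This vector has mean $\bar u$. By~\eqref{eq:res}, any two of its entries differ by at most $\sqrt{RN}\|u\|_\infty/(2T+1)$.
\end{proof}

\section{Proofs for Max--Min Assembly}\label{app:mm}
\subsection{Reduction to a one-dimensional chain}
An \emph{orientation} declares either the min registers or the max registers to be \emph{inward}, and the others \emph{outward}. Given an orientation, consider a Markov chain on pairs $(n,d)$ with $0\le d\le D$. With probability $\varepsilon_n$, it passes to $(n^+,d)$. Otherwise it \emph{moves} to $(n,d')$, where $d'=d-1$ if $n$ is inward and $d'=\min\{d+1,D\}$ if $n$ is outward. The chain stops at the first time $\Theta$ with $d=0$. Put $Q_t(n,d):=\Prb_{(n,d)}(\Theta>t)$.

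\begin{lemma}[Comparison]\label{lem:compare}
Let $d_i:=\dist(i,o)$. If the min registers are inward, then
\[
y_{i,n}^t-u^t\le E_0Q_t(n,d_i)+\sum_{\tau=0}^{t-1}Q_\tau(n,d_i)|\dot u^{t-1-\tau}| .
\]
With the other orientation, the same bound holds for $u^t-y_{i,n}^t$.
\end{lemma}
\begin{proof}
We have $Q_t(n,0)=0$. For $d\ge1$, we have $Q_0(n,d)=1$ and
\[
Q_{t+1}(n,d)=(1-\varepsilon_n)Q_t(n,d')+\varepsilon_nQ_t(n^+,d).
\]
By induction, $Q_t$ is nondecreasing in $d$. So is the claimed bound, which we denote by $B_t(n,d)$. The claim holds at $t=0$, and at the owner for all $t$.

Assume it at time $t$, and let $i\ne o$. Some neighbor of $i$ has distance $d_i-1$, and every neighbor has distance at most $\min\{d_i+1,D\}$. For either operation, therefore,
\[
\op_n\{y_{j,n}^t-u^t:j\in\mathcal N_i\}\le B_t(n,d_i') .
\]
By~\eqref{eq:mm}, $y_{i,n}^{t+1}-u^{t+1}$ is at most
\[
(1-\varepsilon_n)B_t(n,d_i')+\varepsilon_nB_t(n^+,d_i)+|\dot u^t|,
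\]
which equals $B_{t+1}(n,d_i)$. Negating all signals exchanges max and min and gives the second claim.
\end{proof}

Since $\sum_\tau Q_\tau=\E\Theta$ and $Q_t\le\E\Theta/(t+1)$, it remains to estimate $\Theta$. The arguments below apply to both orientations.

\subsection{Proof of Theorem~\ref{thm:maxmin}(a)}
\begin{proof}
Generate the sequence of register visits without stopping. The visits are independent, and each lasts $D+1$ rounds on average. An inward visit contains at least $D$ moves with probability $(1-\frac1{D+1})^D\ge1/e$. In that case the chain has stopped by the end of the visit. Group the visits into consecutive pairs. Wald's identity gives $\E\Theta\le2e(D+1)<5.5(D+1)$ from every state, which bounds the lag. Markov's inequality gives $Q_{11(D+1)}\le\frac12$. By the Markov property, $Q_t\le2^{-\lfloor t/(11(D+1))\rfloor}\le2\sigma^t$, and~\eqref{eq:iss} follows.
\end{proof}

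\subsection{Proof of Theorem~\ref{thm:maxmin}(b)}
\begin{proof}
Start from $(1,d)$ with $1\le d\le D$. Let $\tau_j$ be the number of moves scheduled in the first visit to phase $j$. These variables are independent, and that visit lasts $\tau_j+3$ rounds, with mean $3\ell_j$. Each $\tau_j$ is a sum of three independent geometric variables $G$ with $\Prb(G\ge k)=(1-1/\ell_j)^k$. Such a variable is stochastically dominated by an exponential variable of mean $\ell_j$. Hence, for integers $k\ge0$,
\begin{equation}\label{eq:tau}
\Prb(\tau_j<k)\le(k/\ell_j)^3,\qquad \E\tau_j^3\le60\ell_j^3 .
\end{equation}

Let $Z_j$ be the distance when phase $j$ first begins, with $Z_j=0$ if the chain has stopped. Put $a_j:=\E Z_j^3/\ell_j^2$. The inward phases with $\ell_j\ge d$ are $j_0,j_0+2,\dots,j_*$, where $j_*\in\{J-1,J\}$ and $\ell_{j_0}\le b^2d$.

We have $Z_{j_0}\le d+\sum_{j<j_0}\tau_j$. By Minkowski's inequality and~\eqref{eq:tau}, its $L^3$ norm is at most $d+4\sum_{j<j_0}\ell_j\le2\ell_{j_0}$. So $a_{j_0}\le8\ell_{j_0}$.

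For an inward phase $j<j_*$,
\[
Z_{j+2}\le(Z_j+\tau_{j+1})\one\{\tau_j<Z_j\}.
\]
The variables $Z_j,\tau_j,\tau_{j+1}$ are independent. Using $(x+y)^3\le4x^3+4y^3$ for $x,y\ge0$, and~\eqref{eq:tau}, we find
\[
\E Z_{j+2}^3\le(4+240b^3)\,\E Z_j^3 .
\]
Thus $a_{j+2}\le(244/b)\,a_j\le a_j/2$.

The expected time up to the end of phase $j_0$ is at most $4\ell_{j_0}$. The chain survives its first visit to an inward phase $j$ with probability at most $a_j/\ell_j$. If $j<j_*$, the next two phases have expected total length at most $6b^2\ell_j$, independently of the past.

If $j=j_*$, the chain afterwards alternates between the last two phases. Each inward visit stops it with probability at least $(1-1/\ell_{j_*})^D\ge\frac14$. By Wald's identity, the expected remaining time is at most $24\ell_J\le6b^2\ell_{j_*}$. Altogether,
\begin{align*}
\E\Theta&\le4\ell_{j_0}+6b^2(a_{j_0}+a_{j_0+2}+\dots+a_{j_*})\\
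&\le(4+96b^2)\,b^2d .
\end{align*}
Lemma~\ref{lem:compare} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:kl}}\label{app:kl}
We use the following case of~\cite[Thm.~2.9]{abs}. Let $\Psi$ be proper, lower semicontinuous, semi-algebraic, and continuous on its closed domain. Suppose a bounded sequence $(\zeta^k)$ in that domain satisfies, for some $c_1,c_2>0$,
\begin{align*}
\Psi(\zeta^{k+1})&\le\Psi(\zeta^k)-c_1\|\zeta^{k+1}-\zeta^k\|_2^2,\\
\dist(0,\partial\Psi(\zeta^{k+1}))&\le c_2\|\zeta^{k+1}-\zeta^k\|_2,
\end{align*}
where $\partial$ is the limiting subdifferential. Then the sequence has finite length and converges to a critical point of $\Psi$.

\begin{proof}
Write $\nu_k:=\|u^{k+1}-u^k\|_2$. Let $r_0$ be the Euclidean norm of the vector of coordinatewise initial errors $E_0$, and define $r_{k+1}:=ar_k+\nu_k$. Apply~\eqref{eq:iss} to each coordinate and use the triangle inequality:
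\[
\|s_i^{k,T}-u^k\|_2\le2a^{k+1}r_0+2\sum_{j<k}a^{k-j}\nu_j=2ar_k .
\]
Let $\hat g^k$ stack the block gradients used in~\eqref{eq:outer}. Projection is nonexpansive, so $\|\hat g^k-g(u^k)\|_2\le2a\bar Lr_k$. Projection optimality and the descent lemma give
\[
F(u^{k+1})-F(u^k)\le-\Bigl(\frac1\eta-\frac{L_g}2\Bigr)\nu_k^2+2a\bar Lr_k\nu_k .
\]
We also have
\[
2r_k\nu_k\le(1-a)r_k^2+\frac{\nu_k^2}{1-a},\quad
r_{k+1}^2\le ar_k^2+\frac{\nu_k^2}{1-a}.
\]
Let $\iota_{\mathcal U}$ be the indicator function of $\mathcal U$. Set $\zeta^k:=(u^k,r_k)$ and $\Psi(u,r):=F(u)+\iota_{\mathcal U}(u)+2a\bar Lr^2$. Then
\begin{align*}
\Psi(\zeta^{k+1})-\Psi(\zeta^k)\le{}&-\Bigl(\frac1\eta-\frac{L_g}2-\frac{3a\bar L}{1-a}\Bigr)\nu_k^2\\
&-a(1-a)\bar L\,r_k^2 .
\end{align*}
Since $r_{k+1}-r_k=\nu_k-(1-a)r_k$, the quantities $\nu_k+r_k$ and $\|\zeta^{k+1}-\zeta^k\|_2$ bound each other up to constants. By~\eqref{eq:step}, the first condition holds.

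Projection optimality also shows that
\[
\Bigl(g(u^{k+1})-\hat g^k-\tfrac1\eta(u^{k+1}-u^k),\ 4a\bar Lr_{k+1}\Bigr)
\]
belongs to $\partial\Psi(\zeta^{k+1})$. Its norm is $O(\nu_k+r_k)$, which gives the second condition. The sequence is bounded because $\mathcal U$ is compact and $a<1$. It therefore has finite length and converges to a critical point $(u^\star,r^\star)$. Criticality means $r^\star=0$ and $0\in g(u^\star)+N_{\mathcal U}(u^\star)$. Finally, $\|s_i^{k,T}-u^k\|_2\le2ar_k\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{fs} D.~Vieira Fernandes and C.~Santos Silva, ``Distributed vector assembly via selector-anchored diffusion with local innovation,'' arXiv:2609.10201, 2026.
\bibitem{ot} A.~Olshevsky and J.~N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.
\bibitem{ol} A.~Olshevsky, ``Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control,'' arXiv:1411.4186, 2014.
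\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{clp} F.~Chen, L.~Lov\'asz, and I.~Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{Proc. STOC}, 1999.
\bibitem{ast} S.~Apers, A.~Sarlette, and F.~Ticozzi, ``Simulation of quantum walks and fast mixing with classical processes,'' arXiv:1712.01609, 2017.
\bibitem{hjov} J.~M. Hendrickx, R.~M. Jungers, A.~Olshevsky, and G.~Vankeerberghen, ``Graph diameter, eigenvalues, and minimum-time consensus,'' arXiv:1211.6324, 2012.
\bibitem{ns} N.~Nisan and M.~Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Comput. Complexity}, vol.~4, 1994.
\bibitem{bbcmw} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf, ``Quantum lower bounds by polynomials,'' \emph{J. ACM}, vol.~48, 2001.
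\bibitem{aa} S.~Aaronson and A.~Ambainis, ``Quantum search of spatial regions,'' \emph{Theory Comput.}, vol.~1, 2005.
\bibitem{lorentz} G.~G. Lorentz, ``Approximation by incomplete polynomials (problems and results),'' in \emph{Pad\'e and Rational Approximation}. Academic Press, 1977.
\bibitem{ksw} H.~Klauck, R.~\v{S}palek, and R.~de Wolf, ``Quantum and classical strong direct product theorems and optimal time-space tradeoffs,'' \emph{SIAM J. Comput.}, vol.~36, 2007.
\bibitem{bbgk} S.~Ben-David, A.~Bouland, A.~Garg, and R.~Kothari, ``Classical lower bounds from quantum upper bounds,'' in \emph{Proc. FOCS}, 2018.
\bibitem{pp} S.~Pednekar and S.~Podder, ``A general composition theorem for approximate degree,'' arXiv:2609.30139, 2026.
\bibitem{abkrt} S.~Aaronson, S.~Ben-David, R.~Kothari, S.~Rao, and A.~Tal, ``Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem,'' in \emph{Proc. STOC}, 2021.
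\bibitem{nosy} Y.~Nonaka, H.~Ono, K.~Sadakane, and M.~Yamashita, ``The hitting and cover times of Metropolis walks,'' \emph{Theoret. Comput. Sci.}, vol.~411, 2010.
\bibitem{cbm} B.~Charron-Bost and S.~Moran, ``MinMax algorithms for stabilizing consensus,'' arXiv:1906.09073, 2019.
\bibitem{dfg} D.~Deplano, M.~Franceschelli, and A.~Giua, ``Dynamic max-consensus and size estimation of anonymous multi-agent networks,'' arXiv:2009.03858, 2020.
\bibitem{pssw} Y.~Peres, O.~Schramm, S.~Sheffield, and D.~B. Wilson, ``Tug-of-war and the infinity Laplacian,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.
\bibitem{bcr} R.~Baeza-Yates, J.~Culberson, and G.~Rawlins, ``Searching in the plane,'' \emph{Inform. Comput.}, vol.~106, 1993.
\bibitem{kmr} S.~Kar, J.~M.~F. Moura, and K.~Ramanan, ``Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
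\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol.~137, 2013.
\end{thebibliography}

\end{document}
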